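# SUBDIFFERENTIALS OF SADDLE FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Luna [9] develops the approximation of subgradients in two parallel forms, one on a Banach space and one on a dual space with its weak* topology. A theory containing both would concern convex functions on $E\times F^*$ or, after partial conjugation, saddle functions on $E\times F$. Rockafellar proved in 1970 that the monotone operator of a closed proper saddle function is maximal if one of the Banach spaces $E,F$ is reflexive. We show that this hypothesis is necessary (Theorem 2.3): whenever neither space is reflexive, some closed proper saddle function on $E\times F$ has no subgradient at any point. On its effective domain, a product of bounded closed convex sets, it can be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$ (Theorem 2.2). We also obtain positive results in arbitrary Banach spaces. If the perturbations of a closed proper saddle function by an open set of linear functionals all have a finite minimax value, then a dense set of them have saddle points (Theorem 1.4). Maximality holds if one factor of the effective domain has an interior point modulo a reflexive subspace (Theorem 3.2). It also holds for a finite, separately semicontinuous saddle function on a product of closed convex sets which is Lipschitz in one variable (Theorem 3.3).

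**1.** Throughout, $E$ and $F$ are real Banach spaces. We give $Z=E\times F$ the sum norm and $Z^*$ the maximum norm, and write $z=(x,y)$, $z^*=(x^*,y^*)$. A closed convex set is *boundedly weakly compact* if its intersection with each closed ball is weakly compact. The indicator function of a set $A$ is $\psi_A$.

Our terminology is that of [12], up to the order of the variables. A *saddle function* is a function $K:Z\to[-\infty,\infty]$ which is convex in $x$ and concave in $y$. Let $\underline K=\mathrm{cl}_1K$ be obtained by replacing each $K(\cdot,y)$ with the supremum of its continuous affine minorants. Let $\overline K=\mathrm{cl}_2K$ be obtained by replacing each $K(x,\cdot)$ with the infimum of its continuous affine majorants. One calls $K$ *closed* if $\mathrm{cl}_1\overline K=\underline K$ and $\mathrm{cl}_2\underline K=\overline K$. Its *effective domain* is $\operatorname{dom}K=C\times D$, where
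$$C=\{x\mid \overline K(x,\cdot)\not\equiv\infty\},\qquad D=\{y\mid \underline K(\cdot,y)\not\equiv-\infty\},$$
and $K$ is *proper* if this set is nonempty.

Suppose $A\subset E$ and $B\subset F$ are nonempty, closed and convex. By a *saddle function on $A\times B$* we mean a real valued function which is convex and lower semicontinuous (l.s.c.) in $x$, and concave and upper semicontinuous in $y$. We extend it by $-\infty$ when $y\notin B$, and by $\infty$ when $y\in B$, $x\notin A$. The extension is closed and proper, with effective domain $A\times B$.

The *linear perturbations* of $K$ are the functions
$$K_{z^*}(u,v)=K(u,v)-\langle u,x^*\rangle+\langle v,y^*\rangle .$$
We say that $K_{z^*}$ *has a value* if $\inf_u\sup_vK_{z^*}=\sup_v\inf_uK_{z^*}$ in $[-\infty,\infty]$. We write $z^*\in T_K(z)$ if $z$ is a saddle point of $K_{z^*}$, that is, if
$$K_{z^*}(x,v)\le K_{z^*}(x,y)\le K_{z^*}(u,y)\qquad(u\in E,\ v\in F).$$
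In this case $(x^*,-y^*)$ is called a *subgradient* of $K$ at $z$. We identify the operator $T_K$ with its graph.

Rockafellar [12] proved that $T_K$ is maximal monotone when $K$ is finite everywhere and separately continuous. He proved the same for every closed proper $K$ when $E$ or $F$ is reflexive. Under the latter hypothesis Gossez [6] proved that $\operatorname{dom}T_K$ is dense in $\operatorname{dom}K$; see also [14]. For convex functions neither conclusion needs reflexivity. To our knowledge it has remained undecided whether saddle functions need it. The familiar convex functions without subgradients are defined on spaces which are not Banach spaces [3, 17].

For the rest of this section $K$ is closed and proper. Put
$$\Phi(x,y^*)=\sup_v\,[K(x,v)+\langle v,y^*\rangle],\qquad \Psi(x^*,y)=\sup_u\,[\langle u,x^*\rangle-K(u,y)].$$
By closedness, neither function changes if $K$ is replaced with $\underline K$ or $\overline K$. Consequently both are proper and convex, and l.s.c. for the product of the norm and weak* topologies. The set $C$ is the projection of $\operatorname{dom}\Phi$ on $E$, and $D$ is the projection of $\operatorname{dom}\Psi$ on $F$. Since $\overline K(x,y)=\inf_{y^*}[\Phi(x,y^*)-\langle y,y^*\rangle]$, we have
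$$\Phi^*(x^*,y)=\Psi(x^*,y)\qquad(x^*\in E^*,\ y\in F).\tag{1}$$

Let $h(z,z^*)=\Phi(x,y^*)+\Psi(x^*,y)$, and define the *gap*
$$\gamma(z,z^*)=h(z,z^*)-\langle z,z^*\rangle=\sup_vK_{z^*}(x,v)-\inf_uK_{z^*}(u,y).$$
It is nonnegative and norm l.s.c., and its zero set is $T_K$. Replacing $K$ with $K_{z^*}(z+\cdot)$ translates the gap by $(z,z^*)$, so any given point may be moved to the origin. Passing to the function $(y,x)\mapsto-K(x,y)$ interchanges the roles of the variables.

The first lemma, and the iteration in Proposition 1.3, come from the work of Marques Alves–Svaiter [10] and Voisei–Zălinescu [16] on convex representations of monotone operators. Their hypothesis is a global inequality on the bidual. We replace it with the existence of values, which can be imposed locally.

LEMMA 1.1. *If $\gamma(z,z^*)\le\varepsilon$ and $\gamma(w,w^*)\le\delta$, then*
$$\langle z-w,z^*-w^*\rangle\ge-(\sqrt\varepsilon+\sqrt\delta)^2 .$$
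*In particular, $T_K$ is monotone.*

*Proof.* For $0<t<1$, convexity of $h$ shows that the gap at $t(z,z^*)+(1-t)(w,w^*)$ is at most
$$t\varepsilon+(1-t)\delta+t(1-t)\langle z-w,z^*-w^*\rangle .$$
This number is therefore nonnegative. Divide by $t(1-t)$ and optimize over $t$. ∎

Let $g$ denote either $k\|\cdot\|$, where $k>0$, or $\frac12\|\cdot\|^2$. We use the same letter on $E$, $F$ and their biduals. Its conjugate $g^*$ is accordingly the indicator of the ball of radius $k$, or $\frac12\|\cdot\|^2$. Set
$$\rho(z,z^*)=g(x)+g(y)+g^*(x^*)+g^*(y^*).$$
Then $\rho(z,z^*)\ge-\langle z,z^*\rangle$, and so $h+\rho\ge\gamma\ge0$.

LEMMA 1.2. *Suppose $\rho$ is finite and continuous at some point of $\operatorname{dom}h$. Suppose also that one of the following holds:*

(a) *$K_{z^*}$ has a value whenever $\rho(0,z^*)<\infty$;*

(b) *the closure of $C$ or of $D$ is boundedly weakly compact.*

*Then $\inf(h+\rho)=0$.*

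*Proof.* The infimum is $\alpha+\beta$, where
$$\alpha=\inf\,[\Phi(x,y^*)+g(x)+g^*(y^*)],\qquad \beta=\inf\,[\Psi(x^*,y)+g^*(x^*)+g(y)].$$
Both numbers are less than $\infty$, and $h+\rho\ge0$, so both are finite. We must show that $\alpha+\beta\le0$.

The continuity assumption allows us to apply Fenchel's duality theorem [11], with attainment in the dual problem, on $E\times F^*$ and on $E^*\times F$. We obtain $(u^*,y^{**})\in E^*\times F^{**}$ and $(x^{**},v^*)\in E^{**}\times F^*$ such that, for all values of the variables,
$$\Phi(x,y^*)\ge\langle x,u^*\rangle+\langle y^*,y^{**}\rangle+\alpha+g^*(u^*)+g(y^{**}),\tag{2}$$
$$\Psi(x^*,y)\ge\langle x^*,x^{**}\rangle+\langle y,v^*\rangle+\beta+g(x^{**})+g^*(v^*).\tag{3}$$
In particular $g^*(u^*)$ and $g^*(v^*)$ are finite.

Assume (a), and put $c=g^*(u^*)-g^*(v^*)$. Take $y^*=v^*$ in (2) and $x^*=u^*$ in (3). The Fenchel–Young inequality gives
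$$\inf\sup K_{(u^*,v^*)}\ge\alpha+c,\qquad \sup\inf K_{(u^*,v^*)}\le-\beta+c .$$
The left sides agree, so $\alpha+\beta\le0$.

Assume (b), say for $D$. By the Krein–Šmulian theorem, $\operatorname{cl}D$ is weak* closed in $F^{**}$. If $y^{**}\notin\operatorname{cl}D$, there is $e^*\in F^*$ with $\langle e^*,y^{**}\rangle>\sup e^*(D)$. Fix $(x,y^*)\in\operatorname{dom}\Phi$. Computing $\Phi$ from $\underline K$, which equals $-\infty$ off $E\times D$, we get
$$\Phi(x,y^*+te^*)\le\Phi(x,y^*)+t\sup e^*(D)\qquad(t>0).$$
This contradicts (2) for large $t$. Hence $y^{**}\in F$. Now (1) and (2) give $\Psi(u^*,y^{**})+g^*(u^*)+g(y^{**})\le-\alpha$, and thus $\beta\le-\alpha$. ∎

PROPOSITION 1.3. *Let $\gamma(z,z^*)<\varepsilon$ and $k>0$. Suppose that $K_{w^*}$ has a value whenever $\|w^*-z^*\|\le k$, or that condition* (b) *holds. Then there is $(w,w^*)\in T_K$ with*
$$\|w-z\|\le\varepsilon/k\quad\text{and}\quad\|w^*-z^*\|\le k .$$

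*Proof.* Put $\varepsilon_0=\gamma(z,z^*)$. Choose positive numbers $k_0,k_1,\dots$ with sum $k$ and with $\varepsilon_0/k_0<\varepsilon/k$. Then choose positive $\varepsilon_1,\varepsilon_2,\dots$ tending to zero and so small that the numbers
$$d_n=k_n^{-1}\big[\varepsilon_{n+1}+(\sqrt{\varepsilon_n}+\sqrt{\varepsilon_{n+1}})^2\big]\qquad(n\ge0)$$
have sum at most $\varepsilon/k$.

Start with $(z_0,z_0^*)=(z,z^*)$, and suppose $\gamma(z_n,z_n^*)\le\varepsilon_n$. Move this point to the origin and apply Lemma 1.2 with $g=k_n\|\cdot\|$. We find $(w,w^*)$ such that
$$\|w^*\|\le k_n,\qquad h(w,w^*)+k_n\|w\|\le\varepsilon_{n+1}.$$
Then $\gamma(w,w^*)\le\varepsilon_{n+1}$, and by Lemma 1.1,
$$k_n\|w\|\le\varepsilon_{n+1}-\langle w,w^*\rangle\le k_nd_n.$$
Translating back, we have a point $(z_{n+1},z_{n+1}^*)$ of gap at most $\varepsilon_{n+1}$, with $\|z_{n+1}-z_n\|\le d_n$ and $\|z_{n+1}^*-z_n^*\|\le k_n$. Every perturbation used lies within $k$ of $z^*$, so the induction continues. The sequence converges, and its limit has gap zero. ∎

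When $F=\{0\}$ or $E=\{0\}$, values always exist. These two cases of the proposition are the Brøndsted–Rockafellar lemma [3] and its weak* form, whose geometric versions underlie the two sections of [9].

A monotone set $T\subset Z\times Z^*$ is *quasidense* if, for the quadratic choice of $\rho$, the function $\langle z,z^*\rangle+\rho(z,z^*)$ has infimum zero on every translate of $T$. The closed quasidense monotone sets are exactly the maximal monotone operators of Gossez's type (D); see [15, §1 and Theorems 2.2, 8.3].

THEOREM 1.4. *Let $K$ be a closed proper saddle function on a product of two Banach spaces.*

(i) *Suppose $K_{z^*}$ has a finite value for each $z^*$ in a norm open set $U$. Then the $z^*\in U$ for which $K_{z^*}$ has a saddle point are norm dense in $U$.*

(ii) *Suppose that every $K_{z^*}$ has a value, possibly infinite, or that the closure of one factor of $\operatorname{dom}K$ is boundedly weakly compact. Then $T_K$ is maximal monotone of type* (D), *and $\operatorname{dom}T_K$ is dense in $\operatorname{dom}K$.*

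*Proof.* (i) For $z^*\in U$ we have $\inf_z\gamma(z,z^*)=0$. Apply Proposition 1.3 with small $k$.

(ii) If $z\in\operatorname{dom}K$, then $\gamma(z,z^*)<\infty$ for some $z^*$. Proposition 1.3 with large $k$ gives the density.

Now move an arbitrary point of $Z\times Z^*$ to the origin, and take $\rho$ quadratic. Lemma 1.2 provides a sequence along which $h+\rho\to0$. It is bounded, because $h$ has a continuous affine minorant. The nonnegative functions $\gamma$ and $\langle\cdot,\cdot\rangle+\rho$ both tend to zero along it. By Proposition 1.3 its distance from $T_K$ tends to zero. Hence there are $(w_n,w_n^*)\in T_K$ with
$$\langle w_n,w_n^*\rangle+\rho(w_n,w_n^*)\to0 ,$$
and $T_K$ is quasidense. If the origin is monotonically related to $T_K$, the first term is nonnegative. Then $(w_n,w_n^*)\to0$, and the origin belongs to the closed set $T_K$. ∎

For bounded domains this says exactly when the analogue of the Bishop–Phelps density theorem [2] holds.

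COROLLARY 1.5. *If $K$ is closed and proper and $\operatorname{dom}K$ is bounded, the following are equivalent.*

(i) *Every linear perturbation of $K$ has a value.*

(ii) *The $z^*$ for which $K_{z^*}$ has a saddle point are dense in $Z^*$.*

(iii) *$T_K$ is maximal monotone of type* (D).

*Proof.* Theorem 1.4 shows that (i) implies (iii).

Assume (iii), and use the Euclidean product norms for the moment. For $t>0$ the operator $tT_K$ is again of type (D), hence quasidense. Given $z^*$, there is therefore $(w,w^*)\in T_K$ with
$$\tfrac12\|w\|^2+\tfrac12t^2\|w^*-z^*\|^2+t\langle w,w^*-z^*\rangle\le\tfrac12 .$$
It follows that $t\|w^*-z^*\|\le1+\|w\|$. Since $w\in\operatorname{dom}K$, letting $t\to\infty$ proves (ii).

For $z\in\operatorname{dom}K$ the functions $\gamma(z,\cdot)$ are finite and have a common Lipschitz constant. For other $z$ they are identically $\infty$. Thus
$$\inf\sup K_{z^*}-\sup\inf K_{z^*}=\inf_z\gamma(z,z^*)$$
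is continuous in $z^*$, and (ii) implies (i). ∎

**2.** We turn to the counterexample. Its source is Wald's game [18], in which each player names a positive integer and the larger one wins. That game has no value, and its matrix defines Gossez's operator [5]. The connection between minimax equalities and weak compactness is also classical [13]. The payoff of Wald's game is continuous and bilinear, however, so it has a subgradient everywhere.

We shall use a variant in which only the top portion, of mass $s$, of each mixed strategy takes part. The payoff is still convex-concave, and either player can win by moving a distance of order $s$. A weighted sum of these games, with $s\to0$, defeats all linear perturbations at once.

The lemma below is an exact form of James's criterion for weak compactness [7].

LEMMA 2.1. *Let $C_0\subset E$ be closed and convex but not boundedly weakly compact. There are bounded sequences $(x_n)$ in $C_0$ and $(\tau_m)$ in $E^*$ such that $\tau_m(x_n)=1$ for $m\le n$ and $\tau_m(x_n)=0$ for $m>n$. On the closed convex hull $A$ of the $x_n$,*
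$$1=\tau_1\ge\tau_2\ge\cdots\ge0\quad\text{and}\quad\tau_m\to0\ \text{ pointwise}.$$

*Proof.* Some bounded part of $C_0$ has a point $x^{**}\notin E$ in its weak* closure. Let $\delta=\operatorname{dist}(x^{**},E)>0$. The restriction of $x^{**}$ to the annihilator of any finite subset of $E$ has norm at least $\delta$. We can therefore choose alternately $x_n^*\in E^*$, and $x_n$ in that bounded part, so that
$$\|x_n^*\|\le2/\delta,\qquad\langle x_n^*,x^{**}\rangle=1,\qquad\langle x_i,x_n^*\rangle=0\quad(i<n),$$
$$|\langle x_n,x_m^*\rangle-1|\le4^{-n}\quad(m\le n).$$

Let $S_{mn}$ be $1$ for $m\le n$ and $0$ otherwise. Put $e_{mn}=\langle x_n,x_m^*\rangle-S_{mn}$, $e_{m0}=0$, and $r_{mi}=e_{mi}-e_{m,i-1}$. Then
$$\sum_i|r_{mi}|\le\tfrac23,\qquad\sum_ir_{mi}S_{in}=e_{mn}.$$
The matrix $R=(r_{mi})$ acts with norm less than one on the bounded sequences in any Banach space. Define $(\tau_m)=(I+R)^{-1}(x_m^*)$. For fixed $n$, the bounded scalar sequences $(\tau_m(x_n))_m$ and $(S_{mn})_m$ have the same image under $I+R$, so they coincide.

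The last assertion is evident for finite convex combinations of the $x_n$. It extends to $A$ because $(\tau_m)$ is bounded. ∎

THEOREM 2.2. *Let $C_0\subset E$ and $D_0\subset F$ be closed convex sets, neither boundedly weakly compact. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are nonempty bounded closed convex sets $A\subset C_0$, $B\subset D_0$ and a saddle function $K$ on $A\times B$, satisfying*
$$|K(z)-K(w)|\le\omega(\|z-w\|)\qquad(z,w\in A\times B),$$
*with any one prescribed property among the following.*

(i) *No linear perturbation of $K$ has a value. In particular, $T_K$ is empty.*

(ii) *$K$ itself has a value, and $T_K$ is empty.*

(iii) *$T_K$ is nonempty and is not maximal monotone.*

*Proof.* Apply Lemma 2.1 to get $x_n,\tau_n,A$ in the first variable and $y_n,\sigma_n,B$ in the second. Let $M$ bound the norms of all the $\tau_n$ and $\sigma_n$, and let $d$ be the diameter of $A\times B$. Take numbers $c_n\ge0$ with $\sum c_n\le1$, to be specified at the end, and put
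$$\ell(x)=1-\sum_{n\ge1}c_n\tau_{n+1}(x).$$
This function is affine and $M$-Lipschitz, and $0\le\ell\le1$ on $A$.

Fix $s\in(0,1]$. For $(x,y)\in A\times B$ let
$$a_n(x)=\max\{0,\ s\ell(x)-\tau_n(x)\},\qquad b_n(y)=\min\{1,\ \sigma_n(y)/s\}.$$
The $a_n$ are convex, and they increase from $a_1=0$ to the limit $s\ell$. The $b_n$ are concave, and they decrease from $b_1=1$ to the limit $0$. Define
$$G_s(x,y)=\sum_{n\ge1}\big(b_n(y)-b_{n+1}(y)\big)\,a_{n+1}(x)=\sum_{n\ge1}\big(a_{n+1}(x)-a_n(x)\big)\,b_n(y).\tag{4}$$
Both series equal the sum of the nonnegative terms $(a_{m+1}-a_m)(b_n-b_{n+1})$ over $m\le n$. The first shows that $G_s$ is convex and $2M$-Lipschitz in $x$, and that $0\le G_s\le s\ell$. In the second, the weights have sum at most $s$ and the $b_n$ are $(M/s)$-Lipschitz. Thus $G_s$ is concave and $M$-Lipschitz in $y$.

For each $j\ge1$ choose $s_j\in(0,1]$ so small that $js_j\le2^{-j}$ and
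$$j\min\{s_j,\,2Mt\}\le2^{-j}\omega(t)\qquad\text{for all }t>0 .$$
This is possible: $2Mjt\le2^{-j}\omega(t)$ on some interval $(0,t_j]$, and $\omega(t)\ge\omega(t_j)>0$ beyond it. Then
$$K=\sum_{j\ge1}j\,G_{s_j}$$
converges uniformly on $A\times B$. It is a saddle function with modulus $\omega$, and $0\le K(x,y)\le\ell(x)$.

We now estimate its gap. Fix $z=(x,y)\in A\times B$ and an index $j$. Put
$$u_N=(1-s_j)x+s_jx_N,\qquad v_N=(1-s_j)y+s_jy_N .$$
For $N\ge n$, the numbers $\tau_n(u_N)$ and $\sigma_n(v_N)$ do not depend on $N$, and
$$\tau_n(u_N)\ge\max\{\tau_n(x),s_j\},\qquad\sigma_n(v_N)\ge\max\{\sigma_n(y),s_j\}.$$
Also $\ell(x_N)\to1-\sum c_n\le\ell(x)$, so that $\lim\ell(u_N)\le\ell(x)$. Apply dominated convergence to the first series in (4) at $(u_N,y)$ and to the second at $(x,v_N)$. For every $s$ we obtain
$$\lim_NG_s(u_N,y)\le G_s(x,y)\le\lim_NG_s(x,v_N).$$
When $s=s_j$, the left side is $0$ and the right side is $s_j\ell(x)$. Summing over the terms of $K$ gives
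$$\lim_N\,[K(x,v_N)-K(u_N,y)]\ge js_j\,\ell(x).\tag{5}$$
By the definition of the gap,
$$\gamma(z,z^*)\ge K(x,v_N)-K(u_N,y)+\langle(u_N,v_N)-z,\,z^*\rangle .$$
Since $\|(u_N,v_N)-z\|\le ds_j$, we conclude that
$$\gamma(z,z^*)\ge s_j\big(j\,\ell(x)-d\|z^*\|\big)\qquad(z\in A\times B,\ z^*\in Z^*,\ j\ge1).\tag{6}$$
Hence $T_K(z)$ is empty wherever $\ell(x)>0$. Off $A\times B$ the gap is infinite.

For (i), take all $c_n=0$, so that $\ell\equiv1$. Given $z^*$, choose $j>d\|z^*\|$. Then (6) shows that $\inf_z\gamma(z,z^*)>0$, so $K_{z^*}$ has no value.

For (ii), take $c_n=2^{-n}$. Since $\tau_n\to0$ pointwise on $A$, we have $\ell>0$ there, and $T_K$ is empty. But $0\le K\le\ell$ and $\ell(x_N)\to0$, so $K$ has the value $0$.

For (iii), take $c_1=1$, so that $\ell=1-\tau_2$. The set $A_0=\{x\in A\mid\tau_2(x)=1\}$ contains $x_2$. The nonnegative function $K$ vanishes on $A_0\times B$, so $0\in T_K(z)$ at every point of that set. By (6), $T_K(z)$ is empty at all other points. Restricting the saddle point inequalities to $A_0\times B$ shows that $T_K$ is contained in the monotone operator $\partial\psi_{A_0\times B}$.

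For every $t$, the functional $(-t\tau_2,0)$ belongs to $\partial\psi_{A_0\times B}(x_2,y_1)$. If it belonged to $T_K(x_2,y_1)$, we would have
$$K(x_1,y_1)\ge\langle x_1-x_2,-t\tau_2\rangle=t,$$
which is false for $t>1$. The inclusion is therefore proper. ∎

Part (ii) shows that the open set in Theorem 1.4(i) cannot be reduced to a point: there are approximate saddle points of every accuracy, yet no linear perturbation has an exact one. Part (i) completes the proof of our main result.

THEOREM 2.3. *For nonempty closed convex subsets $C_0$, $D_0$ of Banach spaces $E$, $F$, the following are equivalent.*

(i) *$C_0$ or $D_0$ is boundedly weakly compact.*

(ii) *$T_K$ is maximal monotone for every closed proper saddle function $K$ with $\operatorname{dom}K\subset C_0\times D_0$.*

(iii) *For every such $K$, $\operatorname{dom}T_K$ is dense in $\operatorname{dom}K$.*

(iv) *Every such $K$ has a subgradient at some point.*

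*In particular, each of these three conclusions holds for all closed proper saddle functions on $E\times F$ if and only if $E$ or $F$ is reflexive.*

*Proof.* By Theorem 1.4, (i) implies (ii) and (iii), and each of these implies (iv). By Theorem 2.2, (iv) implies (i). For the last statement take $C_0=E$ and $D_0=F$. ∎

The primal and dual theories of [9] therefore have no unrestricted common extension.

COROLLARY 2.4. *If neither $E$ nor $F$ is reflexive, there is a proper convex function on $E\times F^*$, l.s.c. for the product of the norm and weak\* topologies, which has no subgradient in $E^*\times F$.*

*Proof.* Take the function $\Phi$ associated with the $K$ of Theorem 2.2(i). By (1), $(x^*,y)\in\partial\Phi(x,y^*)$ if and only if $\gamma(z,z^*)=0$. ∎

On the sets $A$, $B$ just constructed, this behavior is typical.

COROLLARY 2.5. *Give the uniformly continuous saddle functions on $A\times B$ the complete metric of uniform convergence. Those for which no linear perturbation has a value contain a dense $G_\delta$ set.*

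*Proof.* Let $O_n$ consist of the functions whose gap has a positive infimum over $z\in A\times B$, $\|z^*\|\le n$. This set is open. Any uniformly continuous saddle function $L$ is the uniform limit, as $m\to\infty$, of the Lipschitz saddle functions
$$L_m(x,y)=\sup_{v\in B}\inf_{u\in A}\,[L(u,v)+m\|x-u\|-m\|y-v\|].$$
Let $K$ be as in Theorem 2.2(i), and let $\delta>0$. The argument leading from (5) to (6) bounds the gap of $L_m+\delta K$ below by $s_j(\delta j-dm-d\|z^*\|)$. Thus $L_m+\delta K\in O_n$ for all $n$, and $\bigcap_n O_n$ is dense. ∎

There is also a consequence for a single space. Let $f$ be a l.s.c. proper convex function on $E\times E^*$ such that both $f(x,x^*)$ and $f^*(x^*,x)$ dominate $\langle x,x^*\rangle$. Burachik and Svaiter [4] proved that, when $E$ is reflexive, the set where $f(x,x^*)=\langle x,x^*\rangle$ is maximal monotone. Their theorem characterizes reflexivity. To see this we use a skew saddle function, a device due to Krauss [8].

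COROLLARY 2.6. *For every nonreflexive Banach space $E$ there is a l.s.c. proper convex function $f$ on $E\times E^*$ with*
$$f^*(x^*,x)=f(x,x^*)>\langle x,x^*\rangle\qquad(x\in E,\ x^*\in E^*).$$

*Proof.* In Theorem 2.2(i) take $F=E$ and use the same sequences in both variables. Let $f$ be the function $\Phi$ associated with the saddle function $K(x,y)-K(y,x)$ on $A\times A$. The equality follows from (1) and skew symmetry. For $x\in A$, inequality (5) with $y=x$ gives
$$f(x,x^*)-\langle x,x^*\rangle\ge s_j(j-d\|x^*\|),$$
which is positive for large $j$. For $x\notin A$ we have $f(x,x^*)=\infty$. ∎

**3.** The examples of §2 have domains without interior, and they just fail to be Lipschitz. We now show that neither feature can be removed, even in one variable. The method is restriction to reflexive subspaces, which Luna [9, Theorem 1.5] studied for convex functions, following Taylor's use of lines.

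We need the theorem of Attouch and Brezis [1] in the following form. If $f_1,f_2$ are l.s.c. proper convex functions on a Banach space and $0$ is interior to $\operatorname{dom}f_1-\operatorname{dom}f_2$, then $(f_1+f_2)^*$ is the infimal convolution of $f_1^*$ and $f_2^*$, and the infimum is attained.

LEMMA 3.1. *Let $K$ be closed and proper with effective domain $C\times D$. Let $L$ be a closed subspace of $E$ such that $0$ is interior to $C-L$. Then the restriction $K'$ of $K$ to $L\times F$ is closed and proper, with effective domain $(C\cap L)\times D$, and*
$$T_{K'}(z)=\{(x^*|_L,\,y^*)\mid(x^*,y^*)\in T_K(z)\}\qquad(z\in L\times F).$$

*Proof.* Apply the quoted theorem to $\Phi$ and $\psi_{L\times F^*}$. In view of (1), it gives
$$\sup_{u\in L}\,[\langle u,x^*\rangle-\overline K(u,y)]=\min_{n^*\in L^\perp}\Psi(x^*+n^*,y).\tag{7}$$
Replacing $\overline K$ with $K$ or $\underline K$ cannot decrease the left side, and leaves it at most the right side. Hence (7) holds for all three functions.

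Their restrictions to $L\times F$ therefore have the same closure in the first variable, namely the restriction of $\underline K$. Closure in the second variable commutes with restriction. Thus $K'$ is closed. Equation (7) also shows that the second factor of its domain is $D$. The first factor is $C\cap L$, which is nonempty.

Finally, by (7), the gap of $K'$ at $(z,(x^*|_L,y^*))$ is the minimum of $\gamma(z,(x^*+n^*,y^*))$ over $n^*\in L^\perp$. This proves the formula for $T_{K'}$. ∎

THEOREM 3.2. *Let $K$ be a closed proper saddle function on a product $E\times F$ of Banach spaces, with effective domain $C\times D$. Suppose $C+N$ has an interior point for some reflexive subspace $N$ of $E$. Then $T_K$ is maximal monotone, and its domain is dense in $C\times D$.*

*Proof.* Let $c$ be interior to $C+N$. Any subspace $L$ spanned by $N$, $c$ and finitely many further vectors is reflexive and satisfies the hypothesis of Lemma 3.1. Theorem 1.4(ii) applies to the corresponding $K'$. Density follows by choosing $L$ to contain a given point of $C$.

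Let $(z,z^*)$ be monotonically related to $T_K$. Given $u\in E$, choose $L$ containing $x$ and $u$. By Lemma 3.1, $(z,(x^*|_L,y^*))$ is monotonically related to $T_{K'}$, so it belongs to $T_{K'}$. The saddle point inequalities for $K_{z^*}$ at $z$ thus hold for this $u$ and for every $v$. Since $u$ was arbitrary, $z^*\in T_K(z)$. ∎

For Banach spaces this contains both theorems of Rockafellar quoted in §1. They correspond to $N=E$ and to $N=\{0\}$, $C=E$.

THEOREM 3.3. *Let $K$ be a saddle function on a product $A\times B$ of nonempty closed convex subsets of Banach spaces. Suppose $K(\cdot,y)$ is Lipschitz on $A$ for each $y\in B$. Then $T_K$ is maximal monotone, and its domain is dense in $A\times B$.*

*Proof.* Extend each $K(\cdot,y)$ from $A$ to a Lipschitz convex function $f_y$ on $E$. For $z\in A\times B$, the sum rule for a continuous convex summand gives
$$T_K(z)=\big(\partial f_y(x)+\partial\psi_A(x)\big)\times\partial\big(-K(x,\cdot)\big)(y).\tag{8}$$
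The first factor is never empty. For each $x\in A$, the second is nonempty for a dense set of $y\in B$, by the Brøndsted–Rockafellar theorem. This proves density.

Let $(z_0,z_0^*)$ be monotonically related to $T_K$, where $z_0=(x_0,y_0)$. After a linear perturbation we may assume $z_0^*=0$. Suppose $x_0\notin A$. The Bishop–Phelps separation theorem [2], [9, Theorem 1.2] then gives $x\in A$ and $n^*\in E^*$ with
$$\langle x,n^*\rangle=\sup n^*(A)<\langle x_0,n^*\rangle.$$
Choose $y$ and $(x^*,y^*)\in T_K(x,y)$. By (8), $(x^*+tn^*,y^*)\in T_K(x,y)$ for all $t>0$. This violates the monotone relation for large $t$. Hence $x_0\in A$.

Given $u\in A$, let $S=[x_0,u]$, and let $K'$ be the restriction of $K$ to $S\times B$. Since $S$ is compact, $T_{K'}$ is maximal monotone by Theorem 1.4(ii). Let $z^*\in T_{K'}(z)$. Formula (8) for $K'$ gives $x^*=u^*+n^*$ with $u^*\in\partial f_y(x)$ and $n^*\in\partial\psi_S(x)$. Then $(u^*,y^*)\in T_K(z)$ and $\langle x-x_0,n^*\rangle\ge0$, so $\langle z-z_0,z^*\rangle\ge0$.

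It follows that $0\in T_{K'}(z_0)$. In other words, $y_0\in B$ and
$$K(x_0,v)\le K(z_0)\le K(u,y_0)\qquad(v\in B).$$
Since $u\in A$ was arbitrary, $0\in T_K(z_0)$. ∎

By Theorem 2.2, the Lipschitz condition cannot be relaxed to any modulus with $\omega(t)/t\to\infty$, even if that modulus is imposed in both variables. Nor can type (D) be added to the conclusion. Indeed, the function $G_1$ of §2, with $\ell\equiv1$, is Lipschitz and has no value. Its operator is maximal by Theorem 3.3, and is not of type (D) by Corollary 1.5.
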